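\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\shrink}{\operatorname{shrink}}

\title{Parallel conversion between tree tensor formats in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

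\begin{document}
\maketitle

\begin{abstract}
The tensor-train (TT) and hierarchical Tucker formats store a tensor along a binary tree of its modes. In this paper, we show that a tensor stored along one tree can be approximated along any other prescribed tree in deterministic polynomial time, in exact arithmetic with matrix SVDs. The squared error is at most $1+\eta$ times the classical bound for TTSVD or the hierarchical SVD of the full tensor, which is never formed. For example, a train with $d$ modes of bounded size and ranks $R$ can be reordered arbitrarily and truncated to ranks $r$ in $\mathcal{O}(d^2R^4r^3/\eta^3)$ operations, for $0<\eta\le1$. The method rests on a sharp inequality between the singular values of crossing unfoldings. Along the way, we prove that every matrix in TT format with ranks $R$ has a rank-$r$ approximation, with squared Frobenius error within $1+\eta$ of the best, whose factors have TT ranks $\lceil(1+1/\eta)rR\rceil$. This bound does not depend on $d$ or on a spectral gap, and one sweep computes the factors.
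\end{abstract}

\section{Introduction}\label{sec:intro}
A tensor $\X\in\C^{n_1\times\cdots\times n_d}$ of high order can only be handled in a data-sparse format. The tensor-train (TT) format~\cite{oseledets} and the hierarchical Tucker format~\cite{grasedyck,hackbusch} arrange the modes in a tree, and they are data-sparse when the unfoldings associated with the nodes of that tree have low numerical rank. Their main attraction is a reliable truncation. Given ranks $r_B$ at the nodes $B$, a sequence of singular value decompositions (SVDs) yields a tensor $\tilde\X$ with these ranks such that
\begin{equation}\label{eq:classical}
\|\X-\tilde\X\|_F^2\le\sum_{B}\tau_{r_B}(X_B)^2,\qquad \tau_r(M)^2=\sum_{j>r}\sigma_j(M)^2,
\end{equation}
where $X_B$ is the unfolding whose rows are indexed by the modes in $B$. These SVDs are affordable if $\X$ is small enough to be stored in full, or if it is already stored along the desired tree. The question of this paper is whether~\eqref{eq:classical} is within reach when $\X$ is stored along a \emph{different} tree. It arises whenever one reorders the modes of a train, switches between the interleaved and sequential orderings of a quantized function, or brings two tensors to a common format in order to add them.

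Some pairs of formats are easy to convert. Shi, Ruth, and Townsend~\cite[Sec.~3.3]{srt} pass between the Tucker and TT formats without forming the tensor (see also~\cite{meracle}), and Handschuh~\cite{handschuh} turns a tensor ring into a train by moving one edge at a time. For two general trees, one applies local moves, such as swaps of adjacent modes~\cite{stoudenmire} or merges and splits of nodes~\cite{guo}. We know of no analysis of these methods that controls both the intermediate ranks and the error, and the procedure in~\cite{guo} may have to contract the entire network.

Exact reordering, which for decision diagrams takes time polynomial in the input and output sizes~\cite{savicky}, does not settle the question. To see this, add a tiny multiple of the outer product of $d/2$ identity matrices of size $2\times2$ to a rank-one tensor. The result has TT ranks at most $3$, and numerical rank one in every ordering. Yet its exact rank is at least $2^{d/2}-1$ in an ordering whose middle unfolding separates all $d/2$ pairs.

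Sketching meets another obstacle. The structured test matrices in~\cite{cazeaux,kressner,mahankali} follow the target tree, so applying them to a tensor on another tree means contracting a network with many loops. The Khatri--Rao test matrices used in~\cite{srt} fit every tree, but their known guarantees require a number of columns that is exponential in $d$~\cite[Sec.~4.1]{cazeaux}.

In this paper, we show that any two binary tree formats can be converted in polynomial time, with an arbitrarily small loss in~\eqref{eq:classical}. To our knowledge, this is the first such guarantee, even for reordering a train. The starting point is the ``compress-then-combine'' principle of~\cite{srt}, by which the unfoldings can be compressed independently. Independence allows us to store the basis for every \emph{target} unfolding along the \emph{source} tree, so all the contractions follow one tree. Below, $R$ bounds the ranks of the input, $r$ bounds the target ranks, $n=\max_in_i$, and $0<\eta\le1$.
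\begin{itemize}[leftmargin=*]
\item \textbf{Crossing unfoldings}: For any sets of modes $A$ and $B$ with $\rank(X_A)\le R$, we have
\[
\tau_{rR}(X_{A\cap B})\le\tau_r(X_B)
\]
(Theorem~\ref{thm:cross}). The case in which the right side vanishes is the rank inequality of Cadney, Huber, Linden, and Winter~\cite[Thm.~1]{cadney}.

\item \textbf{Unzip}: One deterministic sweep gives a rank-$r$ approximation of any unfolding $X_B$ with squared error at most $(1+\eta)\tau_r(X_B)^2$. Its factors are stored along the source tree with ranks $m=\lceil(1+1/\eta)rR\rceil$ (Theorem~\ref{thm:unzip}). This includes the truncated SVD of a matrix in TT format. We know of no comparable guarantee for the alternating and randomized methods in~\cite{batselier,lee}. The sketch in~\cite[Cor.~3.8]{cazeaux} does give a randomized relative-error bound for such a matrix, with ranks that grow linearly in $d$. The product $rR$ in $m$ is necessary, and so is some power of $1/\eta$ (Proposition~\ref{prop:lower}).

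\item \textbf{Tree2Tree}: For any source and target trees, we compute $\tilde\X$ with the prescribed ranks such that
\[
\|\X-\tilde\X\|_F^2\le(1+\eta)\sum_B\tau_{r_B}(X_B)^2
\]
(Theorem~\ref{thm:main}). With $\mu=\max(m,n)$, this takes $\mathcal{O}(d^2R\mu^6)$ operations, and $\mathcal{O}(d^2n^2R\mu^3)$ between two trains (Theorem~\ref{thm:cost}). The work consists of two rounds of $\mathcal{O}(d)$ independent tasks. One can also prescribe the accuracy in place of the ranks.

\item \textbf{Transfer of other guarantees}: In polynomial time, we compute a tensor on the target tree that can stand in for $\X$ in every Frobenius-norm approximation problem over tensors of target ranks at most $r$ (Theorem~\ref{thm:transfer}). In particular, ranks $\mathcal{O}(dr/\eta)$ give a squared error within $1+\eta$ of the best one at ranks $r$ (Corollary~\ref{cor:bicriteria}).
\end{itemize}
The target tree is always given. We work in exact arithmetic and count an SVD or QR factorization of a $p\times p'$ matrix as $\mathcal{O}(pp'\min(p,p'))$ operations. We do not study rounding errors or report numerical experiments.

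Section~\ref{sec:background} fixes the notation and describes tree formats. In Section~\ref{sec:convert}, we prove the inequality for crossing unfoldings and derive the two algorithms. Section~\ref{sec:complexity} bounds their cost and gives extremal examples. Section~\ref{sec:transfer} treats guarantees other than~\eqref{eq:classical}.

\section{Tensor notation and tree formats}\label{sec:background}
This section collects the notation and the few standard facts that we need.

\subsection{Tensor notation}\label{sec:notation}
Calligraphic letters denote tensors, $\X(:)$ is the vector of all entries of $\X$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $[d]=\{1,\dots,d\}$ and $n_B=\prod_{i\in B}n_i$.

\begin{description}[leftmargin=*]
\item[Unfoldings.] For $B\subseteq[d]$, the matrix $X_B\in\C^{n_B\times n_{[d]\setminus B}}$ has its rows indexed by the modes in $B$ and its columns by the other modes. Rows and columns are identified by their multi-indices, so we suppress the permutations that reorder Kronecker factors.

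\item[Tails.] We set $\sigma_j(M)=0$ for $j>\rank(M)$. The truncated SVD $[M]_r$ is a best approximation of $M$ of rank at most $r$, with error $\tau_r(M)$. Clearly,
\begin{equation}\label{eq:tail}
\tau_r(M)^2\ge\|M\|_F^2-r\|M\|_2^2.
\end{equation}

\item[Action on modes.] A matrix $H$ with $n_B$ columns \emph{acts on the modes in $B$} by replacing $X_B$ with $HX_B$. We write $H\X$ for the result. We call $H$ \emph{nonexpansive} if $\|H\|_2\le1$. If $B$ lies inside $A$ or is disjoint from $A$, then the action multiplies $X_A$ on the left or on the right. Hence it does not increase $\rank(X_A)$, and if $H$ is nonexpansive, it does not increase $\tau_r(X_A)$.
\end{description}

\subsection{Tree formats}\label{sec:trees}
A \emph{dimension tree} $\sS$ is a rooted binary tree whose nodes are subsets of $[d]$, where $d\ge2$. The root is $[d]$, the leaves are the singletons, and each inner (non-leaf) node $A$ is the disjoint union of its children $A'$ and $A''$. A \emph{network on $\sS$} consists of leaf matrices $U_{\{i\}}\in\C^{n_i\times R_{\{i\}}}$ and cores $G_A\in\C^{R_{A'}R_{A''}\times R_A}$. They define
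\begin{equation}\label{eq:network}
U_A=(U_{A'}\otimes U_{A''})G_A\in\C^{n_A\times R_A}
\end{equation}
at the inner nodes, and the network represents the matrix $U_{[d]}$. We allow $n_i=1$, so a matrix whose rows involve only some of the modes can also be a network on $\sS$. The \emph{size} of the network is the largest $R_A$ over the inner nodes.

If $U_{[d]}=\X(:)$, then the network represents $\X$, and $\rank(X_A)\le R_A$ at every node. For the input we assume that $R_{\{i\}}\le n_i$, since a leaf matrix can be absorbed into its parent. A train with mode ordering $\pi$ is a network on the tree whose inner nodes are $\{\pi(1),\dots,\pi(k)\}$ for $2\le k\le d$, with identity leaf matrices except at $\pi(1)$.

A network for a tensor is \emph{orthogonalized toward} a node if the array at every other node has orthonormal (ON) columns when the bond leading to that node is taken as the column index. This takes one QR factorization per node. One more factorization moves the distinguished node to a neighbor. Neither operation enlarges a bond.

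\subsection{The conversion problem}\label{sec:problem}
Throughout, $\X$ is given by a network of size at most $R$ on a \emph{source tree} $\sS$. We are also given a \emph{target tree} $\sT$ and a nonempty set $\sB$ of its non-root nodes, at which ranks are to be limited. The set $\sB$ contains every inner node except the root, and it may contain leaves. We write $q=|\sB|\le2d-2$. For a target train, $\sB$ consists of the $q=d-1$ sets $\{\pi(1),\dots,\pi(k)\}$ with $1\le k<d$. No relation between $\sS$ and $\sT$ is assumed.

\section{Parallel approximations from any tree format}\label{sec:convert}
We first compare unfoldings that cross each other (Section~\ref{sec:cross}). We then compress one target unfolding (Section~\ref{sec:unzip}) and combine the compressions (Section~\ref{sec:combine}).

\subsection{Singular values of crossing unfoldings}\label{sec:cross}
A basis for the column space of $X_B$ can be stored along $\sS$ only if the unfoldings $X_{A\cap B}$, for $A\in\sS$, are compressible. The following lemma connects them to $X_B$. It is a form of the reduction criterion for the Schmidt number in quantum information~\cite{terhal}.

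\begin{lemma}\label{lem:norm}
Let $\W$ be a tensor, and let $A$ and $B$ be sets of its modes. If $\rank(W_A)\le R$, then $\|W_B\|_2^2\le R\,\|W_{A\cap B}\|_2^2$.
\end{lemma}
\begin{proof}
Let $i,j,k,l$ be the multi-indices of $A\cap B$, $A\setminus B$, $B\setminus A$, and the remaining modes. An SVD of $W_A$ gives
\[
\W_{i,j,k,l}=\sum_a\Phi_a(i,j)\Psi_a(k,l)
\]
with at most $R$ terms, where the matrices $\Psi_a$ are ON in the Frobenius inner product. Thus $W_{A\cap B}W_{A\cap B}^*=\sum_a\Phi_a\Phi_a^*$, while
\[
W_B=\sum_a\Phi_a\otimes\Psi_a=\begin{bmatrix}\Phi_1\otimes I&\Phi_2\otimes I&\cdots\end{bmatrix}\begin{bmatrix}I\otimes\Psi_1\\ I\otimes\Psi_2\\ \vdots\end{bmatrix}.
\]
The squared spectral norm of the first factor is $\|\sum_a\Phi_a\Phi_a^*\|_2=\|W_{A\cap B}\|_2^2$. That of the second is at most $\sum_a\|\Psi_a\|_2^2\le R$.
\end{proof}

The lemma is most informative when the leading singular values of $W_{A\cap B}$ are equal. We arrange this with the shrinking step of the Frequent Directions algorithm~\cite{ghashami,liberty}. Let $N$ have $p$ rows, singular values $\sigma_i$, and left singular vectors $u_i$. For $m\ge1$, put $\sigma=\sigma_{m+1}$ and define
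\[
C=\shrink_m(N)=\sum_{i:\ \sigma_i>\sigma}\sqrt{1-\sigma^2/\sigma_i^2}\;e_iu_i^*\in\C^{m\times p},\qquad D=(I-C^*C)^{1/2}.
\]
Both matrices are nonexpansive. The matrix $D$ multiplies $u_i$ by $\sigma/\sigma_i$ when $\sigma_i>\sigma$, and it fixes the orthogonal complement of these vectors. The singular values of $DN$ are therefore $\min(\sigma_i,\sigma)$, and
\begin{equation}\label{eq:shrink}
C^*C+D^*D=I,\qquad\|DN\|_2\le\sigma,\qquad\|DN\|_F^2=m\sigma^2+\tau_m(N)^2\ge(m+1)\sigma^2.
\end{equation}

\begin{theorem}\label{thm:cross}
Let $A,B\subseteq[d]$ and $r,R\ge1$, and suppose that $\rank(X_A)\le R$. Then, for every $m\ge rR$,
\[
\tau_m(X_{A\cap B})^2+(m-rR)\,\sigma_{m+1}(X_{A\cap B})^2\le\tau_r(X_B)^2.
\]
\end{theorem}
\begin{proof}
Take $N=X_{A\cap B}$, and let $\W=D\X$, where $D$ acts on $A\cap B$. This set lies inside both $A$ and $B$, so $\rank(W_A)\le R$ and $\tau_r(W_B)\le\tau_r(X_B)$. By~\eqref{eq:tail}, Lemma~\ref{lem:norm}, and~\eqref{eq:shrink},
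\[
\tau_r(W_B)^2\ge\|\W\|_F^2-rR\sigma^2=\tau_m(N)^2+(m-rR)\sigma^2.\qedhere
\]
\end{proof}

One proof of the rank inequality in~\cite{cadney} also equalizes the singular values on $A\cap B$, and then appeals to strong subadditivity of entropy. Equalizing only the leading ones, with a nonexpansive matrix, is what retains the information about the tails.

\subsection{Compressing one unfolding with one sweep}\label{sec:unzip}
Fix $B\subseteq[d]$ and let $M=X_B$. Theorem~\ref{thm:cross} suggests that we pull the source network apart into a row half and a column half, and truncate at $A\cap B$ and $A\setminus B$ for each node $A$. Adding up the resulting bounds would lose a factor proportional to $d$. We avoid this loss by shrinking in the algorithm itself (see Algorithm~\ref{alg:unzip}). The algorithm is stated in terms of a tensor $\Z$, and Section~\ref{sec:time} explains how to carry it out on the cores.

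\begin{algorithm}[ht]
\caption{Unzip: Given a tensor in a tree format, compress an arbitrary unfolding.}\label{alg:unzip}
\begin{algorithmic}[1]
\Require A network for $\X$ on $\sS$, a set $B\subseteq[d]$, and an integer $m\ge1$
\Ensure Networks on $\sS$ for $F^*$ and $E^*$, a matrix $K\in\C^{m\times m}$, and a number $\lambda$
\State Set $\Z=\X$ and $\lambda=0$.
\State Give each leaf $\{i\}$ a row index and a column index. Mode $i$ is the row index if $i\in B$, and the column index otherwise. The other index has size $1$. Let $F_{\{i\}}$ and $E_{\{i\}}$ be the identities on the row and column index, respectively.
\For{the inner nodes $A$ of $\sS$ in depth-first postorder}
\State Fuse the row indices of $A'$ and $A''$ into the row index of $A$. Do the same for columns.
\State Let $N$ be the unfolding of $\Z$ whose rows are indexed by the row index of $A$.
\State Let $C=\shrink_m(N)$ act on this index of $\Z$. Add $m\,\sigma_{m+1}(N)^2+\tau_m(N)^2$ to $\lambda$.
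\State Define $F_A=C(F_{A'}\otimes F_{A''})$, storing only $C$.
\State Repeat lines 5--7 for the column index of $A$, with $E$ in place of $F$.
\EndFor
\State Set $F=F_{[d]}$, $E=E_{[d]}$, and $K=\Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unzip}
Let $\X$ be given by a network of size at most $R$ on $\sS$, and let $M=X_B$. In Algorithm~\ref{alg:unzip}, the matrices $F$ and $E$ are nonexpansive, their adjoints are networks of size $m$ on $\sS$, and
\begin{equation}\label{eq:spectral}
K=FME^T,\qquad\lambda=\|M\|_F^2-\|K\|_F^2,\qquad\|M-F^*K\bar E\|_2^2\le\frac{R\lambda}{m+1}.
\end{equation}
Moreover, for every $r\ge1$ with $rR\le m$, the number $\delta_r^2=\lambda+\tau_r(K)^2$ satisfies
\begin{equation}\label{eq:unzip}
\tau_r(M)^2\le\|M-F^*[K]_r\bar E\|_F^2\le\delta_r^2\le\frac{m+1}{m+1-rR}\,\tau_r(M)^2.
\end{equation}
\end{theorem}
\begin{proof}
Regard each tensor that occurs in the algorithm as a matrix, with all its row indices set against all its column indices. Fusing does not change this matrix. A matrix acting on a row index multiplies it on the left, and one acting on a column index multiplies it on the right. Together with line 7, this proves the claims about $F$ and $E$, as well as $K=FME^T$.

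Let $C_1,\dots,C_J$ be the shrinking matrices in the order of their use, and let $D_j=(I-C_j^*C_j)^{1/2}$. We now keep these matrices fixed. For any tensor $\Y$ of the same dimensions as $\X$, with $Y=Y_B$, let $W_j(Y)$ be the matrix of the tensor $D_jC_{j-1}\cdots C_1\Y$. Each map $W_j$ is linear and does not increase rank. Applying $C_j^*C_j+D_j^*D_j=I$ for $j=1,\dots,J$ gives
\begin{equation}\label{eq:isometry}
\langle Y,Y'\rangle=\sum_{j=1}^J\langle W_j(Y),W_j(Y')\rangle+\langle FYE^T,FY'E^T\rangle
\end{equation}
for all $Y$ and $Y'$. By~\eqref{eq:shrink}, step $j$ adds $\|W_j(M)\|_F^2$ to $\lambda$. Hence $\lambda=\sum_j\|W_j(M)\|_F^2=\|M\|_F^2-\|K\|_F^2$.

Next, we claim that
\begin{equation}\label{eq:flat}
\|W_j(M)\|_2^2\le\frac{R}{m+1}\|W_j(M)\|_F^2,\qquad1\le j\le J.
\end{equation}
Suppose that step $j$ takes place at the node $A$. Each of $C_1,\dots,C_{j-1},D_j$ acts inside $A$ or inside a node disjoint from $A$. Thus the unfolding of $D_jC_{j-1}\cdots C_1\X$ that separates the two indices of $A$ from all the others has rank at most $\rank(X_A)\le R$. If step $j$ acts on the row index, apply Lemma~\ref{lem:norm} with the two indices of $A$ as the first set and all row indices as the second. The intersection is the row index of $A$, and the corresponding unfolding is $D_jN$. So $\|W_j(M)\|_2^2\le R\|D_jN\|_2^2$, and~\eqref{eq:flat} follows from~\eqref{eq:shrink}. For a column step, take all column indices as the second set and transpose.

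Now put $Y=Y'=M-[M]_r$ in~\eqref{eq:isometry}. The matrices $W_j([M]_r)$ and $F[M]_rE^T$ have rank at most $r$. By~\eqref{eq:tail} and~\eqref{eq:flat},
\[
\tau_r(M)^2\ge\sum_j\tau_r(W_j(M))^2+\tau_r(K)^2\ge\Big(1-\frac{rR}{m+1}\Big)\lambda+\tau_r(K)^2\ge\Big(1-\frac{rR}{m+1}\Big)\delta_r^2.
\]
This is the last inequality in~\eqref{eq:unzip}. The first holds because $F^*[K]_r\bar E$ has rank at most $r$. For the second, note that $\langle M,F^*[K]_r\bar E\rangle=\langle K,[K]_r\rangle=\|[K]_r\|_F^2$ and $\|F^*[K]_r\bar E\|_F\le\|[K]_r\|_F$. Therefore,
\[
\|M-F^*[K]_r\bar E\|_F^2\le\|M\|_F^2-\|[K]_r\|_F^2=\delta_r^2.
\]

Finally, let $Y$ have rank one and $\|Y\|_F=1$. Each $W_j(Y)$ has rank at most one, and $\sum_j\|W_j(Y)\|_F^2\le1$ by~\eqref{eq:isometry}. Using~\eqref{eq:isometry} again, then~\eqref{eq:flat} and the Cauchy--Schwarz inequality, we find
\[
|\langle M-F^*K\bar E,Y\rangle|=\Big|\sum_j\langle W_j(M),W_j(Y)\rangle\Big|\le\sum_j\|W_j(M)\|_2\|W_j(Y)\|_F\le\sqrt{\frac{R\lambda}{m+1}}.
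\]
Maximizing over $Y$ completes the proof of~\eqref{eq:spectral}.
\end{proof}

The factor in~\eqref{eq:unzip} is at most $1+\eta$ once $m\ge(1+1/\eta)rR$. It has the same form as the factor for Frequent Directions~\cite{ghashami}, with $rR$ in the role of the target rank. The number $\delta_r$ is computed by the algorithm, so it is both a certificate for the error and a two-sided estimate of the optimal error.

A matrix in TT format with ranks at most $R$ is a special case. Make the row mode and the column mode of each TT core the two children of a node, and join these nodes as in a train. At the pair nodes, omit lines 5--8 and let $F_A$ and $E_A$ be identities. The proof uses the bound $\rank(X_A)\le R$ only where shrinking takes place, so it applies unchanged. The factors $F^*$ and $\bar E$ are then trains of ranks $m$, whatever the number of cores and the singular values of the matrix.

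\subsection{Parallel conversion between two trees}\label{sec:combine}
It remains to combine the compressions. For matrices with ON columns, the next lemma is~\cite[Thm.~3.2]{srt} in the TT case and the root-to-leaves truncation of~\cite{grasedyck} in general. We allow nonexpansive matrices, so the output of Unzip can be used as it stands.

\begin{lemma}\label{lem:combine}
For $B\in\sB$, let $V_B\in\C^{n_B\times r_B}$ be nonexpansive. Put $V_{\{i\}}=I$ for the leaves outside $\sB$, and $V_{[d]}=\X(:)$. Let $\tilde\X$ be represented by the network on $\sT$ with leaf matrices $V_{\{i\}}$ and cores
\begin{equation}\label{eq:core}
\tilde G_B=(V_{B'}\otimes V_{B''})^*V_B.
\end{equation}
List $\sB$ as $B_1,\dots,B_q$ with ancestors before descendants, and let $H_j=V_{B_j}V_{B_j}^*$ act on $B_j$. Then $\tilde\X=H_q\cdots H_1\X$ and
\[
\|\X-\tilde\X\|_F^2\le\sum_{B\in\sB}\big(\|\X\|_F^2-\|V_B^*X_B\|_F^2\big).
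\]
\end{lemma}
\begin{proof}
Let $\Pi_B$ be the product of those $H_j$ with $B_j\subsetneq B$, in the order in which they appear in $H_q\cdots H_1$. Actions on disjoint sets commute, so at each inner node
\[
\Pi_B=(\Pi_{B'}V_{B'}V_{B'}^*)\otimes(\Pi_{B''}V_{B''}V_{B''}^*),\qquad\Pi_BV_B=(\Pi_{B'}V_{B'}\otimes\Pi_{B''}V_{B''})\tilde G_B.
\]
Since $\Pi_B=I$ at the leaves, the matrices $\Pi_BV_B$ are those generated by~\eqref{eq:network}. At the root, this says that $\tilde\X=H_q\cdots H_1\X$.

If $0\preceq H\preceq I$, then the block row $\begin{bmatrix}(I-H)^{1/2}&H^{1/2}\end{bmatrix}$ has ON rows. Hence, for any tensor $\Z$,
\begin{align*}
\|\X-H\Z\|_F^2&=\|(I-H)\X+H(\X-\Z)\|_F^2\\
&\le\|(I-H)^{1/2}\X\|_F^2+\|H^{1/2}(\X-\Z)\|_F^2\le\langle\X,(I-H)\X\rangle+\|\X-\Z\|_F^2.
\end{align*}
Apply this with $H=H_j$ and $\Z=H_{j-1}\cdots H_1\X$ for $j=q,\dots,1$.
\end{proof}

\begin{algorithm}[ht]
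\caption{Tree2Tree: Given a tensor on one tree, compute an approximant on another tree.}\label{alg:convert}
\begin{algorithmic}[1]
\Require A network of size at most $R$ for $\X$ on $\sS$, a tree $\sT$, ranks $r_B\ge1$ for $B\in\sB$, and $\eta>0$
\Ensure A network on $\sT$ for an approximant $\tilde\X$
\State Set $r=\max_Br_B$ and $m=\lceil(1+1/\eta)rR\rceil$.
\For{$B\in\sB$, in parallel,}
\State Run Unzip on $(\X,B,m)$ to obtain $F$ and $K$.
\State Let $L$ hold the first $r_B$ left singular vectors of $K$. Store $V_B=F^*L$ as a network on $\sS$.
\EndFor
\State Set $V_{[d]}=\X(:)$, and $V_{\{i\}}=I$ for the leaves outside $\sB$.
\For{the nodes $B$ of $\sT$, in parallel,}
\State Form $V_B$ if $B$ is a leaf. Otherwise, compute the core~\eqref{eq:core} by contracting along $\sS$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\sS$ and $\sT$ be any dimension trees on $[d]$, and let $\X$ be given by a network of size at most $R$ on $\sS$. The output of Algorithm~\ref{alg:convert} has $\rank(\tilde X_B)\le r_B$ for $B\in\sB$ and satisfies
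\[
\|\X-\tilde\X\|_F^2\le(1+\eta)\sum_{B\in\sB}\tau_{r_B}(X_B)^2\le(1+\eta)\,q\,\min_{\Y}\|\X-\Y\|_F^2,
\]
where the minimum is over all tensors with $\rank(Y_B)\le r_B$ for $B\in\sB$.
\end{theorem}
\begin{proof}
Each $V_B$ with $B\in\sB$ is nonexpansive and has $r_B$ columns, which gives the rank bounds. Since $E$ is nonexpansive,
\[
\|V_B^*X_B\|_F\ge\|L^*FX_BE^T\|_F=\|[K]_{r_B}\|_F.
\]
By Theorem~\ref{thm:unzip} and the choice of $m$,
\begin{equation}\label{eq:cert}
\|\X\|_F^2-\|V_B^*X_B\|_F^2\le\delta_{r_B}^2\le(1+\eta)\,\tau_{r_B}(X_B)^2.
\end{equation}
Lemma~\ref{lem:combine} now gives the first inequality. The second holds because $\tau_{r_B}(X_B)\le\|\X-\Y\|_F$ for every admissible $\Y$.
\end{proof}

Every call to Unzip starts from the original network. This is the reason that the intermediate size stays at $m$. If each compression were fed into the next one, the bound of Theorem~\ref{thm:unzip} would multiply the size by about $(1+1/\eta)r$ each time.

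The ranks need not be known in advance, as the certificates $\delta_r$ allow us to choose them.

\begin{corollary}\label{cor:adaptive}
Let $0<\epsilon<1$, and let $k_B$ be the least positive integer with $\tau_{k_B}(X_B)\le\epsilon\|\X\|_F/\sqrt{(1+\eta)q}$. Without knowing the $k_B$, one can compute $\tilde\X$ on $\sT$ with ranks $r_B\le k_B$ for $B\in\sB$ and $\|\X-\tilde\X\|_F\le\epsilon\|\X\|_F$. For each $B$, this takes at most $1+\lceil\log_2k_B\rceil$ calls to Unzip, all with $m\le\lceil2(1+1/\eta)k_BR\rceil$.
\end{corollary}
\begin{proof}
For each $B$, run Unzip with $m=\lceil(1+1/\eta)kR\rceil$ for $k=1,2,4,\dots$, until $\delta_s^2\le\epsilon^2\|\X\|_F^2/q$ for some $1\le s\le k$. Here $\|\X\|_F^2=\lambda+\|K\|_F^2$ is available. Let $r_B$ be the least such $s$, and continue as in Algorithm~\ref{alg:convert}. By~\eqref{eq:unzip}, the value $s=k_B$ passes the test as soon as $k\ge k_B$. Thus the search stops with $k<2k_B$ and $r_B\le k_B$. The error bound follows from Lemma~\ref{lem:combine} and the first inequality in~\eqref{eq:cert}.
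\end{proof}

\section{Complexity analysis and extremal examples}\label{sec:complexity}
We now show that both algorithms run on the cores alone. We then examine how far the intermediate size $m$ could be reduced.

\subsection{Time complexity}\label{sec:time}

\begin{theorem}\label{thm:cost}
Let $m\ge R$ and $\mu=\max(m,n)$. Algorithm~\ref{alg:unzip} takes $\mathcal{O}(dR\mu^6)$ operations, and $\mathcal{O}(dn^2R\mu^3)$ if the source is a train. Algorithm~\ref{alg:convert} takes $\mathcal{O}(d^2R\mu^6)$ operations, and $\mathcal{O}(d^2n^2R\mu^3)$ if both the source and the target are trains. On $d$ processors, the bounds for Algorithm~\ref{alg:convert} hold per processor with $d$ in place of $d^2$.
\end{theorem}
\begin{proof}
\emph{Compressing.} We store $\Z$ as a network on the tree obtained from $\sS$ by collapsing each processed subtree to a leaf. Such a leaf holds an array with a row index, a column index, and a bond, each of size at most $\mu$. Before processing $A$, we orthogonalize the network toward $A$. A depth-first traversal crosses each edge at most twice, so this takes $\mathcal{O}(d)$ QR factorizations in total, each of cost $\mathcal{O}(\mu^4)$.

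Line 4 contracts the core at $A$ with its two children. This produces an array of dimensions at most $\mu^2\times\mu^2\times R$ in $\mathcal{O}(R\mu^5)$ operations. By orthogonality, the matrix $N$ in line 5 is an unfolding of this array multiplied on the right by a matrix with ON rows. That factor changes neither the singular values nor the left singular vectors. Thus lines 5--8 need two SVDs of matrices of dimensions at most $\mu^2\times\mu^2R$, and they modify only this array. The cost is $\mathcal{O}(R\mu^6)$ per node.

If the source is a train, then one child of each inner node is an original leaf. The array has dimensions at most $n\mu\times\mu\times R$ or $\mu\times n\mu\times R$. The QR factorization, the contraction, and the two SVDs then cost $\mathcal{O}(n^2R\mu^3)$ per node.

\emph{Combining.} Every $V_B$ is a network on $\sS$ with all bonds at most $\mu$. For $B\in\sB$, this follows from Theorem~\ref{thm:unzip}, and for the root it is the input. For $V_{\{i\}}=I$, we place identities on the path from the leaf $\{i\}$ to the root of $\sS$, and the scalar $1$ elsewhere. Write $U_A^B$ and $G_A^B$ for the matrices and cores of this network, as in~\eqref{eq:network}. The rows of $U_A^B$ are indexed by $A\cap B$.

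For an inner node $B$ of $\sT$ and any node $A$ of $\sS$, define
\[
\Gamma_A=(U_A^{B'}\otimes U_A^{B''})^*U_A^B.
\]
This matrix has dimensions at most $\mu^2\times\mu$, and $\Gamma_{[d]}=\tilde G_B$. It is formed directly at the leaves. At the inner nodes,~\eqref{eq:network} gives
\begin{equation}\label{eq:recursion}
\Gamma_A=(G_A^{B'}\otimes G_A^{B''})^*(\Gamma_{A'}\otimes\Gamma_{A''})\,G_A^B.
\end{equation}
Applying the four Kronecker factors one at a time costs $\mathcal{O}(\mu^6)$, so each core costs $\mathcal{O}(d\mu^6)$.

If both formats are trains, then $V_{B''}$ is an identity, so $\Gamma_A$ has at most $n\mu^2$ entries and $G_A^{B''}$ is an identity. Also, $A''$ is a leaf, $\Gamma_{A''}$ is an identity, and the other two cores have dimensions at most $n\mu\times\mu$. Hence~\eqref{eq:recursion} costs $\mathcal{O}(n^2\mu^3)$. In both cases, a leaf matrix $V_{\{i\}}$ has at most $n$ rows and is formed from~\eqref{eq:network} within the same bounds.

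Each loop of Algorithm~\ref{alg:convert} consists of $\mathcal{O}(d)$ independent tasks, which proves the remaining claims.
\end{proof}

After the input has been distributed, the only communication is between the two loops, when the owner of each $B\in\sB$ sends the cores of $V_B$ to the owner of its parent.

Other input formats reduce to this setting. A canonical polyadic decomposition with $R$ terms is a train of size $R$, and a tensor ring with ranks $R$ is a train of size $R^2$. A Tucker decomposition whose core has $p$ entries gives a train of size at most $\sqrt p$, by an exact TT decomposition of the core~\cite[Sec.~3.3]{srt}. Each of these can therefore be converted to any dimension tree in polynomial time.

\subsection{Extremal examples}\label{sec:examples}
If $F^*$ is a network of size $m$ on $\sS$ and $\tilde X_B=F^*N$ for some matrix $N$, then $\rank(\tilde X_{A\cap B})\le m$ at every inner node $A$ of $\sS$. The next proposition therefore limits every method that stores its left factor in this way.

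\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $r,R\ge1$, there are $\X$, $A$, and $B$ with $\rank(X_A)=R$, $\rank(X_B)=r$, and $\rank(X_{A\cap B})=rR$.
\item For every $p\ge2$, there are $\X$, $A$, and $B$ with $\rank(X_A)\le3$ such that every $\tilde\X$ with $\rank(\tilde X_B)\le1$ and $\rank(\tilde X_{A\cap B})\le p/2$ satisfies $\|\X-\tilde\X\|_F^2>(1+2p^{-4})\,\tau_1(X_B)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\X\in\C^{rR\times r\times R}$ have $X_{\{1\}}=I$, and take $A=\{1,2\}$ and $B=\{1,3\}$. The matrices $X_A$ and $X_B$ have $R$ and $r$ nonzero orthogonal columns, respectively.

(b) Let $\omega=e^{2\pi\mathrm{i}/p}$. Define $\Omega e_k=\omega^ke_k$ and $Se_k=e_{k+1}$ on $\C^p$, with indices modulo $p$, and put
\[
M=I\otimes I+\Omega\otimes\bar\Omega+S\otimes S.
\]
Regard $M$ as the unfolding $X_B$ of a tensor of order four. Let $A$ consist of the row and column modes of the first Kronecker factor, so that $\rank(X_A)\le3$.

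The vectors $\phi_{ab}=p^{-1/2}\sum_k\omega^{-bk}e_{k+a}\otimes e_k$ are an ON eigenbasis of $M$ with eigenvalues $1+\omega^a+\omega^b$. Hence $\sigma_1(M)^2=9$ and $\|M\|_F^2=3p^2$. For $(a,b)\ne(0,0)$,
\[
|1+\omega^a+\omega^b|^2\le7+2\cos(2\pi/p)=9-4\sin^2(\pi/p)\le9-16/p^2.
\]
Write $\tilde X_B=uv^*$, where the unit vector $u$ reshapes to a $p\times p$ matrix $U$ of rank at most $p/2$. Then $|\phi_{00}^*u|^2=|\operatorname{tr}U|^2/p\le1/2$, so $\|u^*M\|_2^2\le9-8/p^2$. Consequently,
\[
\|M-uv^*\|_F^2\ge\|M\|_F^2-\|u^*M\|_2^2\ge\tau_1(M)^2+8/p^2.
\]
The claim follows because $\tau_1(M)^2\le3p^2$.
\end{proof}

By (a), the threshold $m=rR$ in Theorems~\ref{thm:cross} and~\ref{thm:unzip} is exact: below it no finite error factor is possible, and at it~\eqref{eq:unzip} gives the factor $rR+1$. By (b), the size needed in Theorem~\ref{thm:unzip} for a factor $1+\eta$ grows at least like $\eta^{-1/4}$. We do not know the optimal exponent.

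\section{Transferring other approximation guarantees}\label{sec:transfer}
One may want more than~\eqref{eq:classical}, such as a smaller error factor or an approximant that obeys additional constraints. We show that the source tree is no obstacle to any such goal in the Frobenius norm. A single tensor on the target tree reproduces the squared distances from $\X$ to all low-rank candidates, up to a common constant and a small relative error.

The statement is modeled on projection-cost preserving sketches for matrices~\cite{cohen}. A related compression, with additive error and on a single tree, is used in~\cite{cedillo}.

\begin{theorem}\label{thm:transfer}
Let $\X$ be given by a network of size at most $R$ on $\sS$. Let $r\ge1$, $0<\eta<1$, and $m=\lceil196\,q^2rR/\eta^2\rceil$. In $\mathcal{O}(d^2R\max(m,n)^6)$ operations, one can compute a network on $\sT$ of size at most $m$ for a tensor $\hat\X$ such that $c=\|\X\|_F^2-\|\hat\X\|_F^2\ge0$ and
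\begin{equation}\label{eq:transfer}
(1-\eta)\|\X-\Y\|_F^2\le\|\hat\X-\Y\|_F^2+c\le(1+\eta)\|\X-\Y\|_F^2
\end{equation}
for every $\Y$ with $\rank(Y_B)\le r$ for all $B\in\sB$.
\end{theorem}
\begin{proof}
For each $B\in\sB$, run Unzip and set $V_B=F^*((FF^*)^\dagger)^{1/2}$. The $m\times m$ matrix $FF^*$ is computed along $\sS$ from $F_AF_A^*=C(F_{A'}F_{A'}^*\otimes F_{A''}F_{A''}^*)C^*$. Let $\hat\X$ be the tensor from Lemma~\ref{lem:combine}. The cost is bounded as in Theorem~\ref{thm:cost}.

With the ordering of that lemma, $P_j=V_{B_j}V_{B_j}^*$ is the orthogonal projector onto the range of the corresponding $F^*$, and $\hat\X=P_q\cdots P_1\X$. In particular, $c\ge0$. Fix an admissible $\Y$ and put $\rho=\|\X-\Y\|_F$. Expanding the squares gives
\[
\|\hat\X-\Y\|_F^2+c-\rho^2=2\operatorname{Re}\langle\X-\hat\X,\Y\rangle,
\]
so it suffices to prove that $|\langle\X-\hat\X,\Y\rangle|\le\eta\rho^2/2$.

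Let $Q_j=I-P_j$, and consider the run of Unzip for $B_j$. Since $\tau_r(X_{B_j})\le\rho$ and $m\ge2rR$, we have $\lambda\le2\rho^2$ by~\eqref{eq:unzip}. From $F=FP_j$ we get $\|P_j\X\|_F\ge\|K\|_F$, and from $Q_jF^*=0$ we get $Q_jX_{B_j}=Q_j(X_{B_j}-F^*K\bar E)$. Thus~\eqref{eq:spectral} and the triangle inequality give
\begin{equation}\label{eq:three}
\|Q_jX_{B_j}\|_2\le\sqrt{2R/m}\,\rho,\qquad\|Q_j\X\|_F\le\sqrt2\,\rho,\qquad\|Q_j\Y\|_F\le(1+\sqrt2)\rho.
\end{equation}

Define $\Y^{(q)}=\Y$ and $\Y^{(j-1)}=P_j\Y^{(j)}$ for $j=q,\dots,1$, and let
\[
\Lambda=\sum_{j=1}^q\|Q_j\Y^{(j)}\|_F^2=\|\Y\|_F^2-\|\Y^{(0)}\|_F^2.
\]
We bound $\Lambda$ as in the quantum union bound~\cite{gao,odonnell}. Since $\Y-\Y^{(0)}=\sum_jQ_j\Y^{(j)}$,
\begin{align*}
\Lambda\le\Lambda+\|\Y-\Y^{(0)}\|_F^2&=2\operatorname{Re}\langle\Y,\Y-\Y^{(0)}\rangle\\
&=2\operatorname{Re}\sum_j\langle Q_j\Y,Q_j\Y^{(j)}\rangle\le2(1+\sqrt2)\rho\sqrt{q\Lambda}.
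\end{align*}
Hence $\sqrt\Lambda\le2(1+\sqrt2)\rho\sqrt q$.

By telescoping, $\X-\hat\X=\sum_jP_q\cdots P_{j+1}Q_j\X$, and so
\[
\langle\X-\hat\X,\Y\rangle=\sum_j\langle Q_j\X,Q_j\Y^{(j)}\rangle.
\]
For $i>j$, the set $B_i$ lies inside $B_j$ or is disjoint from it. The unfolding of $Q_j\Y^{(j)}$ at $B_j$ therefore has rank at most $r$, and its nuclear norm is at most $\sqrt r\,\|Q_j\Y^{(j)}\|_F$. With~\eqref{eq:three} and the Cauchy--Schwarz inequality, we conclude that
\[
|\langle\X-\hat\X,\Y\rangle|\le\sqrt{\frac{2rR}{m}}\,\rho\sqrt{q\Lambda}\le(4+2\sqrt2)\,q\sqrt{\frac{rR}{m}}\,\rho^2\le\frac\eta2\rho^2.\qedhere
\]
\end{proof}

Suppose that $\hat\Y$ and $\Y$ both have ranks at most $r$ on $\sB$, and that $\alpha\ge1$. Since $c\ge0$, it follows from~\eqref{eq:transfer} that
\begin{equation}\label{eq:lift}
\|\hat\X-\hat\Y\|_F^2\le\alpha\|\hat\X-\Y\|_F^2\quad\Longrightarrow\quad\|\X-\hat\Y\|_F^2\le\alpha\,\frac{1+\eta}{1-\eta}\,\|\X-\Y\|_F^2.
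\end{equation}
Thus an approximation algorithm for inputs on $\sT$ extends to inputs on any tree, with polynomial overhead and almost the same factor. As an application, we obtain a deterministic counterpart, for input on another tree, of the randomized bound in~\cite[Thm.~1]{mahankali}, where the input is given by its entries.

\begin{corollary}\label{cor:bicriteria}
Let $\X$ be given by a network of size at most $R$ on $\sS$, and let $r\ge1$ and $0<\eta\le1$. In time polynomial in $d$, $n$, $R$, $r$, and $1/\eta$, one can compute $\hat\Y$ on $\sT$ with ranks at most $s=r+\lceil5qr/\eta\rceil$ on $\sB$ such that $\|\X-\hat\Y\|_F^2\le(1+\eta)\|\X-\Y\|_F^2$ for every $\Y$ with ranks at most $r$ on $\sB$.
\end{corollary}
\begin{proof}
Put $\theta=\eta/5$, and compute $\hat\X$ from Theorem~\ref{thm:transfer} with parameters $s$ and $\theta$. Then apply the usual leaves-to-root rounding on $\sT$, which takes polynomial time. That is, list $\sB$ as $B_1,\dots,B_q$, now with descendants first, and let $P_j$ project onto the first $s$ left singular vectors of the unfolding of $P_{j-1}\cdots P_1\hat\X$ at $B_j$, omitting those with zero singular value.

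By induction, the action of $P_j$ has its range inside that of $P_i$ whenever $B_i\subset B_j$, so all these actions commute. Hence $\hat\Y=P_q\cdots P_1\hat\X$ has ranks at most $s$ on $\sB$, and the maps $\Delta_j=(I-P_j)P_{j-1}\cdots P_1$ are orthogonal projectors with mutually orthogonal ranges.

Let $\hat\rho=\|\hat\X-\Y\|_F$. The unfolding truncated in step $j$ has $\tau_r\le\hat\rho$, so the unfolding of $\Delta_j\hat\X$ at $B_j$ has squared spectral norm at most $\hat\rho^2/(s+1-r)$. The unfolding of $\Delta_j\Y$ at $B_j$ has rank at most $r$. By~\eqref{eq:tail},
\[
\|\hat\X-\hat\Y\|_F^2=\sum_j\|\Delta_j\hat\X\|_F^2\le\sum_j\|\Delta_j(\hat\X-\Y)\|_F^2+\frac{qr\hat\rho^2}{s+1-r}\le(1+\theta)\hat\rho^2.
\]
The result follows from~\eqref{eq:lift}, because $(1+\theta)^2/(1-\theta)\le1+5\theta$ for $\theta\le1/3$.
\end{proof}

\end{document}
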